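\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Sharp posterior contraction for time-varying auto-regressive models of counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roy and Karmakar introduced Bayesian AR and INGARCH models for counts with time-varying coefficients. They derived first-order contraction rates in an averaged Hellinger distance, which does not control the coefficients. We prove contraction for the coefficient functions themselves, for all orders $(p,q)$ and unknown H\"older smoothness $\iota>0$. For their prior, the exact rate in integrated loss is $(\log T/T)^{\iota/(2\iota+1)}$, and the rate in supremum norm is polynomially suboptimal. We then construct one prior that attains both $T^{-\iota/(2\iota+1)}$ in $L_2$ and $(\log T/T)^{\iota/(2\iota+1)}$ in supremum norm, and we show that these rates are minimax. All upper bounds hold with a fixed multiplicative constant, which answers a question of Roy and Karmakar.
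\end{abstract}

\section{Introduction}

Poisson autoregressions and INGARCH processes \citep{FLO,FRT} are standard models for dependent counts. Motivated by epidemic data, \citet{RK} let their coefficients vary with time and gave them B-spline priors. Their two main theorems treat the orders $(p,q)=(1,0)$ and $(1,1)$ and state the contraction rate
\begin{equation}\label{old}
(\log T/T)^{\iota/(2\iota+1)}(\log T)^{(1-\beta)/2}.
\end{equation}
Here $\iota$ is the smallest H\"older exponent among the coefficients, and $\beta\in[0,1]$ describes the tail of the prior on the number of splines. Their squared distance is $T^{-1}\int(\sqrt f-\sqrt{f_0})^2$, where $f$ and $f_0$ are joint densities of the whole sample. This never exceeds $2/T$, so it says nothing about recovery of the coefficients. Their argument passes through a stronger quantity, the average negative log-affinity, and we take \eqref{old} in that quantity as the benchmark.

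We improve on it in three ways. First, for their own prior we remove the last factor in \eqref{old}, bound the integrated error of the coefficient functions, and show that the resulting rate is exact. Second, we give a prior that removes the remaining logarithm and is at the same time minimax in supremum norm. Third, we replace the diverging multiplier in the definition of a rate by a constant, as asked in \citet[Section 7]{RK}. The results cover all identifiable orders and allow lag coefficients to vanish.

The closest Bayesian work on time-varying models is that of \citet{KR}, who use the averaged Hellinger distance for ARCH and GARCH models, and of \citet{TKLM}, who prove uniform consistency and an $L_2$ rate $T^{-1/12}$ for a time-varying spectrum. Frequentist work studies local estimators through locally stationary approximations \citep{KL,BDW,KRW,RD}. We know of no earlier posterior rate for the coefficients of a time-varying Poisson autoregression.

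More is known for independent observations. Random series priors were studied by \citet{SG}. \citet{RS} obtained the first factor of \eqref{old} under both geometric and Poisson dimension priors, and \citet{AGR} showed that such priors can be suboptimal in pointwise loss. Adaptation without logarithmic loss was achieved by \citet{Huang} and \citet{GZ}. In white noise, \citet{HRS} obtained the exact $L_2$ and supremum norm rates with two different priors; see \citet{Naulet} and \citet{RR} for supremum norm results in other models. \citet{SH} showed that an estimator can attain both rates if its fine-scale coefficients are truncated. Our second prior combines this truncation idea with the uniform series priors of \citet{GN} and with spike-and-slab selection.

The main difficulty here is the recursion for the intensity. It makes the likelihood non-concave and non-local, and the priors reach the boundary of the stability region. We handle it with a global separation inequality (Lemma~\ref{sep}) and a bound on the maximized likelihood that costs only a constant per polynomial piece (Lemma~\ref{env}). No stationary approximation is used.

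Section~\ref{model} describes the model and the priors. Section~\ref{theo} states the results, Section~\ref{disc} discusses what remains open, and Section~\ref{proofs} contains the proofs.

\section{Modeling}\label{model}

\subsection{Time-varying INGARCH and auto-regressive models}

Fix $p\ge1$ and $q\ge0$, and put $d=1+p+q$. For $t=1,\dots,T$, given the past $\sF_{t-1}$,
\begin{equation}\label{mod}
X_t\sim\mathrm{Poisson}(\lambda_t),\qquad
\lambda_t=\mu(t/T)+\sum_{i=1}^pa_i(t/T)X_{t-i}+\sum_{j=1}^qb_j(t/T)\lambda_{t-j}.
\end{equation}
This is the TVBINGARCH model of \citet{RK}, and $q=0$ gives their TVBARC model. The function $\psi=(\mu,a_1,\dots,a_p,b_1,\dots,b_q)$ on $(0,1]$ takes values in
\[
\sP=\Big\{(\mu,a,b):\ \mu>0,\ a_i\ge0,\ b_j\ge0,\ \textstyle\sum_ia_i+\sum_jb_j<1\Big\}.
\]
The counts $X_0,\dots,X_{1-p}$ are observed. The vector $v=(\lambda_0,\dots,\lambda_{1-q})$ is unknown.

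Fix an order $m\ge1$. Throughout, \emph{polynomial} in $x$ or $t$ means polynomial of degree less than $m$. Let $B_{K,1},\dots,B_{K,K}$ be the B-splines of order $m$ with equally spaced knots. The prior $\Pi_1$ of \citet{RK} is
\[
\mu=\sum_{k}\alpha_kB_{K_1,k},\qquad a_i=M_i\sum_k\theta_{ik}B_{K_2,k},\qquad b_j=M_{p+j}\sum_k\eta_{jk}B_{K_3,k},
\]
where $M_i=\tau_i/(\tau_0+\dots+\tau_{p+q})$. The $\tau_i,\theta_{ik},\eta_{jk}$ are $U(0,1)$, the $\alpha_k$ are half-normal with a fixed scale, and
\[
\Pi_1(K_i=k)=\beta_{i1}\exp\{-\beta_{i2}k(\log k)^{\beta_{i3}}\},\qquad k\ge m,
\]
with $\beta_{i1},\beta_{i2}>0$ and $0\le\beta_{i3}\le1$. The vector $v$ has any fixed prior on $[0,\infty)^q$, for instance inverse-gamma. All these variables are independent.

\subsection{A prior with local patches}

The second prior draws a background function and overwrites it on a few intervals. Let $\sP_T$ be the convex subset of $\sP$ on which
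\[
1/\log T\le\mu\le\log T,\qquad \textstyle\sum_ia_i+\sum_jb_j\le1-1/\log T .
\]
The dyadic intervals of level $l$ are $((k-1)2^{-l},k2^{-l}]$, $1\le k\le 2^l$. Put $z_T=\exp\sqrt{\log T}$, and let $\bar l$ be the largest level with $T2^{-\bar l}\ge z_T$.

\emph{Background.} Draw $j\in\{1,\dots,\bar l\}$ with probability proportional to $\exp(-2^j)$, and set
\begin{equation}\label{back}
g=(\log T)\,g_{\lfloor j/2\rfloor}+\sum_{j/2<l\le j}\sigma_{jl}\,g_l,\qquad \sigma_{jl}=(2^j/T)^{l/(2j)}.
\end{equation}
Each $g_l$ is $\mathbb R^d$-valued and polynomial on the intervals of level $l$. Its coefficients in the Bernstein bases of these intervals are independent $U(-1,1)$ variables. Condition the pair $(j,g)$ on $g$ taking values in $\sP_T$.

\emph{Patches.} Independently, each dyadic interval $Q$ of level at most $\bar l$ is \emph{active} with probability $T^{-10}$. It also carries an independent polynomial $P_Q$, uniformly distributed on the convex body of polynomials that map $Q$ into $\sP_T$.

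Set $\psi(x)=P_Q(x)$, where $Q$ is the smallest active interval containing $x$, and set $\psi(x)=g(x)$ if there is none. Set $v=0$. This defines $\Pi_2$, which depends only on $p,q,m$ and $T$.

\subsection{Model properties}\label{props}

For a point of $\sP$ write $\mathsf a(z)=\sum_ia_iz^i$ and $\mathsf b(z)=1-\sum_jb_jz^j$. We call the point \emph{identifiable} if either $q=0$, or $a_p>0$ and $\mathsf a,\mathsf b$ have no common zero. This is the usual coprimality condition for GARCH models \citep{BHK}. For $p=q=1$ it says only that $a_1>0$.

Every draw from $\Pi_1$ satisfies $\sum_i\|a_i\|_\infty+\sum_j\|b_j\|_\infty<1$, which is stronger than taking values in $\sP$. If this sum exceeds one for the truth, $\Pi_1$ cannot recover the coefficients. The prior $\Pi_2$ has no such restriction.

We use the likelihood conditional on the initial counts. \citet{RK} also include the Poisson probability of $X_0$, which amounts to updating the inverse-gamma prior of $\lambda_0$. Our proofs need only $\Pi(v\in[0,\log T]^q)\ge T^{-3}$ when the initial counts are at most $\log T$. The update preserves this, because the Poisson probability is at least $T^{-2}$ for $\lambda_0\in[\frac12\log T,\log T]$.

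\section{Large-sample properties}\label{theo}

Let $\psi_0$ and $\lambda^0_t$ be the true coefficients and intensities. Let $f$ and $f_0$ be the joint densities of $X_1,\dots,X_T$, given the initial values, under $(\psi,v)$ and under the truth. Besides $\|\psi-\psi_0\|_2$ and $\|\psi-\psi_0\|_\infty$, we use the losses given by
\[
r_T^2=-\frac1T\log\int\sqrt{ff_0},\qquad
\bar h_T^2=\frac1T\sum_{t=1}^T\Big(\sqrt{\lambda_t}-\sqrt{\lambda^0_t}\Big)^2,\qquad
d_2^2=\int_0^1|\psi-\psi_0|^2\wedge1 .
\]
The squared distance of \citet{RK} is at most $2r_T^2$. The truncation in $d_2$ matters only for $\mu$, since the other coordinates lie in $[0,1]$.

\medskip\noindent\underline{Definition.} The posterior \emph{contracts at rate} $e_T$ in a loss if, for some constant $M$, we have $\E\,\Pi(\text{loss}>Me_T\mid X^{(T)})\to0$ uniformly over the truths satisfying the stated assumptions. Here $X^{(T)}$ denotes the data.

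\medskip\noindent Assumptions (A): Fix $\rho\in(0,1/2]$, $\iota\in(0,m]$ and $L,M_X>0$. Fix a compact set $\sP_0\subset\sP$ of identifiable points on which $\mu\ge\rho$ and $\sum_ia_i+\sum_jb_j\le1-\rho$.
\begin{itemize}
\item[(A.1)] The sum of the true initial counts and intensities has mean at most $M_X$.
\item[(A.2)] The function $\psi_0$ takes values in $\sP_0$.
\item[(A.3)] With $k=\lceil\iota\rceil-1$, we have $|\psi_0^{(k)}(x)-\psi_0^{(k)}(y)|\le L|x-y|^{\iota-k}$ for all $x,y$.
\end{itemize}
The hypotheses of either theorem of \citet{RK} imply (A), with $\iota$ the smallest of their exponents. The restriction $\iota\le m$ is implicit in their use of spline approximation. For all lower bounds we suppose that $\sP_0$ has an interior point $\vartheta$ whose coordinates exceed $\rho$. Put
\[
\epsilon_T=T^{-\iota/(2\iota+1)},\qquad \delta_T=(\log T/T)^{\iota/(2\iota+1)}.
\]

\subsection{The B-spline prior}

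In view of Section~\ref{props}, this prior needs a support condition.

\medskip\noindent Assumption (B): The supremum norms of the true lag coefficients $a_{i0},b_{j0}$ sum to at most $1-\rho$. Each of these coefficients is either identically zero or bounded below by $\rho$.

\begin{theorem}\label{T1}
Consider $\Pi_1$ with any $\beta_{13},\beta_{23},\beta_{33}\in[0,1]$.
\begin{itemize}
\item[(a)] Under (A) and (B), the posterior contracts at rate $\delta_T$ in $r_T$, $\bar h_T$ and $d_2$. If $\iota>1/2$, it also does so in $\|\psi-\psi_0\|_2$.
\item[(b)] There are $c>0$ and a sequence of truths satisfying (A) and (B) for which
\[\E\,\Pi_1(d_2\le c\,\delta_T\mid X^{(T)})\to0.\]
If $\iota$ is not an integer, the truth can be chosen independently of $T$.
\item[(c)] There are $c>0$ and a sequence of truths satisfying (A) and (B) for which
\[\E\,\Pi_1\big(\|\psi-\psi_0\|_\infty\le c\,T^{-\iota/(2\iota+2)}\mid X^{(T)}\big)\to0.\]
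\end{itemize}
\end{theorem}

For geometric dimension priors, part (a) gains a factor $\sqrt{\log T}$ over \eqref{old}. The gain arises because the maximized log-likelihood ratio in a model of dimension $K$ is of order $K$ rather than $K\log T$, once $K\ge T\epsilon_T^2$. Parts (b) and (c) show that minimax rates require another prior.

\subsection{The prior with local patches}

\begin{theorem}\label{T2}
Under (A), the posterior for $\Pi_2$ contracts at rate $\epsilon_T$ in $r_T$, $\bar h_T$ and $\|\psi-\psi_0\|_2$, and at rate $\delta_T$ in $\|\psi-\psi_0\|_\infty$.
\end{theorem}

The background gives the $L_2$ rate. For the supremum norm, we show that the posterior inserts a patch wherever the local error is too large, and removes patches that are too short. Neither rate can be improved.

\begin{theorem}\label{T3}
There is $c>0$ such that, for large $T$,
\[
\inf_{\hat\psi}\sup_{\psi_0}\PP\{d_2(\hat\psi,\psi_0)\ge c\,\epsilon_T\}\ge\tfrac12,\qquad
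\inf_{\hat\psi}\sup_{\psi_0}\PP\{\|\hat\psi-\psi_0\|_\infty\ge c\,\delta_T\}\ge\tfrac12 .
\]
The infima are over all estimators, and the suprema are over truths satisfying (A) and (B).
\end{theorem}

Theorem~\ref{T3} also limits posterior rates, since the centre of a ball with posterior mass above $1/2$ is an estimator.

\section{Discussion}\label{disc}

Theorems~\ref{T1}--\ref{T3} identify the integrated rate of the original procedure and the best rates available to any procedure. They have some limits. For $\Pi_1$ and $\iota\le1/2$, our loss for the intercept is truncated. The prior $\Pi_2$ depends on $T$ and has discontinuous draws, and we have not studied how to sample its posterior. Our rates are governed by the roughest coefficient, and we do not determine whether smoother coefficients are learned faster. The Bernstein--von Mises question of \citet{RK} is not addressed here.

\section{Proof of Theorems}\label{proofs}

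Positive constants $c,C$ may change from line to line. They depend only on $p,q,m$, the fixed quantities in the assumptions, and the hyperparameters. We take $T$ large. ``With high probability'' means with probability tending to one, uniformly in the truth. Put
\[
V_t=\sum_{i=0}^{p-1}X_{t-i}+\sum_{j=0}^{q-1}\lambda^0_{t-j},\qquad \xi_t=X_t-\lambda_t^0,\qquad \bar p=p\vee q.
\]
We condition on $\sF_0$, which contains the true initial values. By (A.1) we may assume $V_0\le\log T$. We write $\E_s$ and $\|\cdot\|_{k,s}$ for the expectation and $L_k$ norm given $\sF_s$. A subscript $t$ on a coefficient means evaluation at $t/T$, and a superscript $0$ marks the truth. Coefficients of absent lags are zero. An interval $Q\subset(0,1]$ is identified with $\{t:t/T\in Q\}$, and $|Q|$ is the size of this set.

For $I=\{s+1,\dots,s+n\}$, run \eqref{mod} on $I$ with the observed counts and any nonnegative starting vector $v=(\lambda_s,\dots,\lambda_{s-q+1})$. Put $\Delta_t=\psi_t-\psi_t^0$, $D_t=\lambda_t-\lambda^0_t$, $h_t=(\sqrt{\lambda_t}-\sqrt{\lambda_t^0})^2$, and
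\[
\ell_I=\sum_{t\in I}\{X_t\log(\lambda_t/\lambda^0_t)-D_t\},\qquad H_I=\sum_{t\in I}h_t,\qquad S_I=\sum_{t\in I}|\Delta_t|^2\wedge1 .
\]
We write $\tilde\ell_I$ for $\ell_I$ started at the true intensities. We drop the subscript when $I=\{1,\dots,T\}$.

\subsection{General proof strategy}

We bound the likelihood from above on piecewise polynomials, and from below near the truth. Proposition~\ref{gen} then reduces contraction in integrated loss to two properties of the prior. Three elementary facts are used repeatedly.

First, suppose that $x_t=f_t+\sum_{i\le\bar p}c_{it}x_{t-i}$ for $t>s$, where $c_{it}\ge0$ and $\sum_ic_{it}\le\gamma^{\bar p}\le1$. By induction,
\begin{equation}\label{rec}
|x_t|\le\sum_{k=s+1}^t\gamma^{t-k}|f_k|+\gamma^{t-s}\max_{0\le i<\bar p}|x_{s-i}| .
\end{equation}
Unless stated otherwise, $\gamma=(1-\rho^2)^{1/\bar p}$.

Second, subtracting the two intensity recursions gives
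\begin{equation}\label{ident}
D_t-\sum_{j=1}^qb_{jt}D_{t-j}=\Delta_t^\top Z_t,\qquad Z_t=(1,X_{t-1},\dots,X_{t-p},\lambda^0_{t-1},\dots,\lambda^0_{t-q})^\top .
\end{equation}
If $|\Delta_t|\le\rho/(2d)$ for all $t$, then $\lambda_t\ge\rho/2$ and \eqref{rec} applies to this recursion.

Third, by Markov's inequality for derivatives, the modulus of a polynomial exceeds half its maximum on a subinterval of fixed relative length. Hence, if $|Q|$ exceeds a constant and $\psi-\psi_0$ is within $\zeta$ of a polynomial on $Q$, then
\begin{equation}\label{poly}
\sup_Q|\psi-\psi_0|^2\wedge1\le C(S_Q/|Q|+\zeta^2).
\end{equation}
The same holds for a single coordinate. By (A.3), $\psi_0$ is within $C(|Q|/T)^\iota$ of its Taylor polynomial on $Q$.

\subsubsection{Moments of the true process}

\begin{lemma}\label{mom}
(a) There is $\eta\in(0,1]$ such that, for deterministic weights $0\le w_t\le2\eta$,
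\[
\log\E_s\exp\Big(\sum_{t=s}^Tw_tV_t\Big)\le C\sum_{t=s}^Tw_t(1+\gamma^{t-s}V_s).
\]
In particular, $\|V_t\|_{k,s}\le C_k(1+\gamma^{t-s}V_s)$.

(b) The following event $\Omega_T$ has high probability: $\max_tV_t\le C\log T$, and $\sum_{t\in I}(1+V_t)^3\le C(|I|+\log^5T)$ for all intervals $I\subset\{0,\dots,T\}$.
\end{lemma}

\begin{proof}
(a) After shifting indices and reducing $\eta$, it suffices to treat $\sum_{t>s}w_t(X_t+\lambda^0_t)$. Let $c_{it}=(1+\rho)a^0_{it}+b^0_{it}$, so that $\sum_ic_{it}\le1-\rho^2$. Put $y_t=0$ for $t>T$, and define backwards
\[
y_t=3w_t+\sum_ic_{i,t+i}y_{t+i},\qquad x_t=w_t+\sum_ia^0_{i,t+i}y_{t+i}.
\]
The first system is the transpose of the one in \eqref{rec}. Thus $0\le x_k\le y_k\le3\sum_{t\ge k}\gamma^{t-k}w_t$, which is at most $\rho$ for small $\eta$. Also,
\[y_t-\sum_jb^0_{j,t+j}y_{t+j}=3w_t+(1+\rho)(x_t-w_t)\ge w_t+(1+\rho)x_t.\]
Multiply the recursion for $\lambda_t^0$ by $y_t$ and sum over $t>s$. This gives
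\[
\sum_{t>s}w_t(X_t+\lambda^0_t)\le\sum_{t>s}y_t\mu^0_t+V_s\sum_{i=1}^{\bar p}y_{s+i}+\sum_{t>s}x_t\{X_t-(1+\rho)\lambda^0_t\}.
\]
The first two terms satisfy the asserted bound. The exponential of the last term has conditional mean at most one, because $e^x-1\le(1+\rho)x$ on $[0,\rho]$.

(b) The bound on the maximum follows from (a). Take $N=\lceil C\log T\rceil$ with $\gamma^N\le1/T$. For $t\ge N$, put $U_t=(1+V_t)^3\one\{V_t\vee V_{t-N}\le C\log T\}$. Then $U_t\le\bar U=C\log^3T$ and $\E_{t-N}U_t\le C$, so $\E_{t-N}e^{U_t/\bar U}\le e^{2C/\bar U}$. The sum of $U_t$ over $n'$ consecutive members of a residue class modulo $N$ therefore exceeds $2Cn'+4\bar U\log T$ with probability at most $T^{-4}$. Take a union bound and add over the $N$ classes. The terms with $t<N$ contribute at most $C\log^4T$.
\end{proof}

\subsubsection{Separation}

The next bound requires neither smoothness of $\psi$ nor a stability margin for it.

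\begin{lemma}\label{sep}
There is $c_*>0$ such that, for all $I=\{s+1,\dots,s+n\}$ and all deterministic $\psi_t\in\sP$ and $v\ge0$,
\[
\E_se^{\ell_I/2}\le\exp\Big\{\eta(1+V_s)-c_*\Big(S_I+\max_{t\in I}\mu_t\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
We have $\frac34x+\frac14y-x^{3/4}y^{1/4}\ge\frac14(\sqrt x-\sqrt y)^2$. The Poisson moment generating function therefore gives $\E_se^{3\ell_I/4+H_I/4}\le1$. By H\"older's inequality,
\begin{equation}\label{hold}
\E_se^{\ell_I/2}\le(\E_se^{-H_I/2})^{1/3}.
\end{equation}

Fix $t\in I$ with $t\ge s+d$, and put $x=(X_{t-1},\dots,X_{t-d+1})^\top$. Then $Z_t=(1,\zeta_t+\Gamma_tx)$, where $\zeta_t$ is $\sF_{t-d}$-measurable and $|\zeta_t|\le C(1+V_{t-d})$. The square matrix $\Gamma_t$ is a fixed continuous function of $\psi^0_{t-1},\dots,\psi^0_{t-d+1}$.

We claim that $\|\Gamma_t^{-1}\|\le C$. For $q=0$, $\Gamma_t$ is the identity. For $q\ge1$, first freeze the coefficients at a point of $\sP_0$. For $(u,w)\in\mathbb R^p\times\mathbb R^q$, put $\mathsf u(z)=\sum_{i=1}^pu_iz^i$ and $\mathsf w(z)=\sum_{j=1}^qw_jz^j$. The vector $\Gamma^\top(u,w)$ lists the coefficients of $z,\dots,z^{p+q}$ in $\mathsf u+\mathsf w\mathsf a/\mathsf b$. If it vanishes, then $\mathsf u\mathsf b+\mathsf w\mathsf a=0$, since this expression has degree at most $p+q$. Coprimality gives $\mathsf u=-\mathsf a\mathsf r$ and $\mathsf w=\mathsf b\mathsf r$ for some $\mathsf r\in\mathbb R[z]$. As $a_p>0$, $\mathsf r$ is constant, and $\mathsf w(0)=0$ forces $\mathsf r=0$. The claim follows from compactness of $\sP_0$ and the equicontinuity implied by (A.2) and (A.3).

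Suppose that $V_{t-d}\le R$. Consider the $d$ outcomes in which $x$ is zero or a unit coordinate vector. Each has conditional probability at least $c_R$, and each keeps $\lambda^0_t,\dots,\lambda^0_{t-q}$ below $C_R$. By the claim, one of them gives $|\Delta_t^\top Z_t|\ge c_R|\Delta_t|$. On that outcome, \eqref{ident} gives $\max_{0\le j\le q}|D_{t-j}|\ge c_R|\Delta_t|/2$. Hence $\sum_{j=0}^qh_{t-j}\ge c_R'\varsigma_t$, where $\varsigma_t=|\Delta_t|^2\wedge1$. Since $\one\{V\le R\}\ge1-V/R$, for all sufficiently small $\kappa=\kappa(R)>0$ and every value of $V_{t-d}$,
\[
\E_{t-d}\exp\Big(-\sum_{j=0}^qh_{t-j}\Big)\le\exp\{-\kappa\varsigma_t(1-V_{t-d}/R)\}.
\]

Among these times $t$, choose a residue class $J$ modulo $d$ with $\sum_J\varsigma_t\ge S_I/d-1$. Successive conditioning along $J$ and the Cauchy--Schwarz inequality give
\[
\E_se^{-H_I/2}\le\Big[\E_s\exp\Big\{-\kappa\sum_{t\in J}\varsigma_t(1-V_{t-d}/R)\Big\}\Big]^{1/2}.
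\]
Take $R$ to be twice the constant in Lemma~\ref{mom}(a), and then $\kappa\le 2\eta R$. The right side is at most $\exp\{C(1+V_s)-cS_I\}$.

For every $t\in I$ we also have $H_I\ge\mu_t/2-\lambda_t^0\ge\mu_t/2-C-V_{t-1}$. Therefore
\[\E_se^{-H_I/2}\le\E_se^{-\eta H_I/2}\le\exp\{C(1+V_s)-\eta\mu_t/4\}.\]
Take a geometric mean of these two bounds and the trivial bound one, with small weights on the first two, and use \eqref{hold}.
\end{proof}

\subsubsection{The maximized likelihood}

For a partition $\mathcal D$ of an interval $I$ into $k$ intervals, let $W(\mathcal D)=\sup(\ell_I+c_*S_I)$. The supremum is over $v\ge0$ and all $\sP$-valued $\psi$ that are polynomial on each cell of $\mathcal D$.

\begin{lemma}\label{env}
For every deterministic $\mathcal D$, we have $\E e^{W(\mathcal D)/8}\le T^C\exp\{C(k+|I|\epsilon_T^2)\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: one cell.} We follow the approach of \citet{IH} to parametric likelihood ratios. Let $I=\{s+1,\dots,s+n\}$ with $n_0\le n\le\epsilon_T^{-2}$, where $n_0$ is a large constant. Put $F=\ell_I+c_*S_I-\eta|v|_1/2$. Let $W_I^\circ$ be its supremum over $v\ge0$ and polynomials with $\psi_t\in\sP$ on $I$. We show that
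\begin{equation}\label{core}
\E_se^{W_I^\circ/4}\le Ce^{\eta V_s}.
\end{equation}
Adding $n^{-2}$ to $\mu$ raises each $\lambda_t$ by at most $1/n$, and lowers $F$ by at most a constant. We may therefore require $\mu_t\ge n^{-2}$.

The Taylor polynomial $P$ of $\psi_0$ satisfies $|P_t-\psi^0_t|\le C(n/T)^\iota\le Cn^{-1/2}$ on $I$. Write
\[
\psi_t=P_t+n^{-1/2}\sum_{l=0}^{m-1}u_l\Big(\frac{t-s}n\Big)^l,\qquad y=(u,v)\in\mathbb R^N,\quad N=dm+q .
\]
The admissible $y$ form a convex set $\mathcal C$. It contains a unit ball at bounded distance from the origin: for its centre, take all coordinates of $u_0$ and $v$ equal to a large constant, and the other $u_l$ zero.

We have $c|u|^2-C\le\sum_I|\Delta_t|^2\le C(1+|u|^2)$. With $\bar\mu=\max_I\mu_t$, we also have $S_I\ge c(1+\bar\mu)^{-2}\sum_I|\Delta_t|^2$. Hence $S_I+\bar\mu\ge c|u|^{2/3}-C$, and Lemma~\ref{sep} gives
\begin{equation}\label{decay}
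\E_se^{F(y)/2}\le C\exp(\eta V_s-c|y|^{2/3}).
\end{equation}

Put $\Lambda=(1+|y|)(1+V_s)$. We next show that, for every $k'\ge2$ and almost every $y\in\mathcal C$,
\begin{equation}\label{grad}
\|\nabla F(y)\|_{k',s}\le C_{k'}\Lambda^C .
\end{equation}
Since $|\nabla S_I|\le C(1+|u|)$, it suffices to treat $\nabla\ell_I=\sum_I(\xi_t-D_t)\nabla\lambda_t/\lambda_t$. Let $c_0>0$ be small.

If $|u|>c_0\sqrt n$, then $n\le C\Lambda^2$. Inequality \eqref{rec} with $\gamma=1$ bounds all moment norms of $\lambda_t$ by a multiple of $n\Lambda$, and those of $\nabla\lambda_t$ by a multiple of $n^2\Lambda$. Since $\lambda_t\ge n^{-2}$, \eqref{grad} follows.

If $|u|\le c_0\sqrt n$, then $|\Delta_t|\le\rho/(2d)$ and $\lambda_t\ge\rho/2$. Apply \eqref{rec} to $\lambda_t$, to $\nabla\lambda_t$ and to \eqref{ident}. With Lemma~\ref{mom}(a), this gives
\[
\|\nabla\lambda_t\|_{2k',s}+\|D_t\|_{2k',s}\le C_{k'}\Lambda\omega_t,\qquad\omega_t=n^{-1/2}+\gamma^{t-s}.
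\]
Moreover $\|\xi_t\|_{2k',s}\le C_{k'}\Lambda$ and $\sum_I\omega_t^2\le C$. Burkholder's inequality for the terms containing $\xi_t$, and Minkowski's inequality for the rest, prove \eqref{grad}.

For $x\in\mathcal C$, the convex set $O=\{y\in\mathcal C:|y-x|<1\}$ has volume at least $c(1+|x|)^{-N}$. For locally Lipschitz $G$, Lemma 7.16 of \citet{GT} bounds the difference between $G(x)$ and its mean over $O$ by $C\,\mathrm{vol}(O)^{-1}\int_O|x-y|^{1-N}|\nabla G(y)|\,dy$. Apply this to $G=e^{F/(4N+4)}$, and use H\"older's inequality with exponent $N+1$. We obtain
\[
\sup_{\mathcal C}e^{F/4}\le C\int_{\mathcal C}(1+|y|)^{N(N+1)}e^{F(y)/4}\big(1+|\nabla F(y)|^{N+1}\big)\,dy .
\]
By Cauchy--Schwarz, \eqref{decay} and \eqref{grad}, the conditional mean of the right side is at most $C(1+V_s)^Ce^{\eta V_s/2}$. This proves \eqref{core}.

\emph{Step 2: many cells.} Refine $\mathcal D$ into at most $k_1=k+2|I|\epsilon_T^2$ cells of size at most $\epsilon_T^{-2}$. Call a time \emph{exceptional} if it is among the first $q$ of its cell, or if its cell has size less than $n_0+q$. There are at most $Ck_1$ such times. Call the remaining part of a cell its \emph{core}.

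Maximizing over $\lambda_t$ gives
\[
X_t\log(\lambda_t/\lambda^0_t)-D_t+\eta\lambda_t/2\le \chi_t+\eta V_t,\qquad \chi_t=X_t\log(X_t/\lambda^0_t)-\xi_t .
\]
Chernoff's bound gives $\PP(\chi_t>x\mid\sF_{t-1})\le2e^{-x}$, so $\E_{t-1}e^{\chi_t/4}\le2$. The starting vector of a core consists of the intensities at the $q$ exceptional times before it. Hence
\[
W(\mathcal D)\le\sum_{t\text{ exceptional}}(\chi_t+\eta V_t+c_*)+\sum_{\text{cores }I'}W^\circ_{I'} .
\]
Let $s(I')$ be the time just before $I'$. By \eqref{core} and successive conditioning, the variable
\[
U=\exp\Big\{\sum_{t\text{ exceptional}}\chi_t/4+\sum_{I'}\big(W^\circ_{I'}/4-\eta V_{s(I')}\big)\Big\}
\]
has mean at most $e^{Ck_1}$. Furthermore $e^{W(\mathcal D)/4}\le U\exp(Ck_1+\sum_tw_tV_t)$, with deterministic weights satisfying $0\le w_t\le5\eta/4$ and $\sum_tw_t\le Ck_1$. Cauchy--Schwarz, Lemma~\ref{mom}(a) and $V_0\le\log T$ complete the proof.
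\end{proof}

\subsubsection{The likelihood near the truth}

\begin{lemma}\label{low}
(a) Let $\zeta\le\rho/(2d)$, and let $I$ be an interval with $|I|\zeta^2\ge\log^5T$. Let $\mathcal B$ be the set of $(\psi,v)$ with $v\in[0,\log T]^q$, $|\Delta_t|\le\zeta$ on $I$, and $|\Delta_t|\le1/T$ elsewhere. For any prior $\Pi$, with high probability,
\[\int e^\ell\,d\Pi\ge\Pi(\mathcal B)\,e^{-C|I|\zeta^2}.\]

(b) For each interval $Q$ with $|Q|\ge\log^5T$, fix a partition into at most $C_1\log T$ cells. With high probability,
\[
\tilde\ell_Q(\psi)\ge-C\big(|Q|\zeta^2+\zeta\sqrt{|Q|\log T}\big)
\]
simultaneously for all such $Q$, all $\sP$-valued $\psi$ that are polynomial on its cells, and all $\zeta$ with $\max_Q|\Delta_t|\vee(|Q|/T)^\iota\le\zeta\le\rho/(2d)$. Here $C$ may depend on $C_1$.
\end{lemma}

\begin{proof}
In both cases $\lambda_t\ge\rho/2$. Since $\log(\lambda_t/\lambda^0_t)\ge D_t/\lambda_t$,
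\begin{equation}\label{quad}
X_t\log(\lambda_t/\lambda^0_t)-D_t\ge\xi_tD_t/\lambda^0_t-CX_tD_t^2 .
\end{equation}
Put $Y_t=\sum_{k=0}^{t-1}(t-k)\gamma^{t-k}(1+V_k)$. On $\Omega_T$ we have $c\le Y_t\le C\log T$. By Jensen's and Young's inequalities, on $\Omega_T$ we also have, for all intervals $I$,
\begin{equation}\label{Ysum}
\sum_{t\in I}(1+X_t)Y_t^2\le C(|I|+\log^5T).
\end{equation}

(a) Let $t_1=\max I$. On $\Omega_T$, \eqref{rec} and \eqref{ident} give, throughout $\mathcal B$,
\[
|D_t|\le C\zeta Y_t\one\{t\in I\}+C\log T\,\big(\gamma^t+T^{-1}+\gamma^{t-t_1}\one\{t>t_1\}\big).
\]
Hence $\sum_t(1+X_t)D_t^2\le C|I|\zeta^2$. Let $\bar D_t$ be the mean of $D_t$ under $\Pi(\cdot\mid\mathcal B)$. By Jensen's inequality and \eqref{quad},
\[\log\int e^\ell\,d\Pi(\cdot\mid\mathcal B)\ge\sum_t\xi_t\bar D_t/\lambda_t^0-C|I|\zeta^2.\]
The sum is a martingale whose predictable variation is at most $C|I|\zeta^2$ on $\Omega_T$. By stopping and Chebyshev's inequality, the probability that $\Omega_T$ holds and the sum is below $-|I|\zeta^2$ is at most $C/(|I|\zeta^2)$.

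(b) Put $n=|Q|$. For $f:Q\to\mathbb R^d$, let $D_t(f)$ solve $D_t(f)=\sum_jb^0_{jt}D_{t-j}(f)+f_t^\top Z_t$ from zero starting values. Put $\mathcal L(f)=\sum_Q\xi_tD_t(f)/\lambda^0_t$, which is linear in $f$. By \eqref{rec} and \eqref{ident},
\[
|D_t(f)|\le C\|f\|_\infty Y_t,\qquad|D_t|\le C\zeta Y_t,\qquad|D_t-D_t(\Delta)|\le C\zeta^2Y_t .
\]
The last bound uses \eqref{rec} twice, which explains the factor $t-k$ in $Y_t$. Thus \eqref{quad} and \eqref{Ysum} give $\tilde\ell_Q\ge\mathcal L(\Delta)-Cn\zeta^2$ on $\Omega_T$.

Fix $f$ with $\|f\|_\infty\le1$. Put $\tau=\pm\sqrt{\log T/n}$ and $x_t=\tau D_t(f)/\lambda_t^0$. The variable $\exp\{\tau\mathcal L(f)-\sum_Q\lambda^0_t(e^{x_t}-1-x_t)\}$ has mean one. On $\Omega_T$ we have $|x_t|\le1$, and the subtracted sum is at most $C\log T$. Therefore
\[
\PP\big\{\Omega_T,\ |\mathcal L(f)|>(C+A)\sqrt{n\log T}\big\}\le2T^{-A}.
\]
Apply this to the normalized Taylor remainder $P-\psi_0$ on $Q$. Apply it also to a $1/2$-net of the unit ball of the piecewise polynomials, which can be chosen with at most $5^{dmC_1\log T}$ elements. For large $A$, a union bound covers all these functions and all $Q$. The norm of $\mathcal L$ on the piecewise polynomials is at most twice its maximum modulus on the net. Writing $\Delta=(\psi-P)+(P-\psi_0)$ gives $|\mathcal L(\Delta)|\le C\zeta\sqrt{n\log T}$.
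\end{proof}

\subsubsection{Contraction from prior mass and a sieve}

\begin{proposition}\label{gen}
Assume (A), and let $\epsilon_T\le e_T\to0$. Suppose that the following hold uniformly in the truth.
\begin{itemize}
\item[(i)] (Prior mass) $\Pi(\|\psi-\psi_0\|_\infty\le Ce_T,\ v\in[0,\log T]^q)\ge e^{-CTe_T^2}$.
\item[(ii)] (Sieve) For each $A>0$ there are at most $\exp(C_ATe_T^2)$ partitions of $\{1,\dots,T\}$, each into at most $C_ATe_T^2$ intervals, with the following property. Outside a set of prior mass $e^{-ATe_T^2}$, $\psi$ is polynomial on the cells of one of them.
\end{itemize}
Then the posterior contracts at rate $e_T$ in $r_T$, $\bar h_T$ and $(S/T)^{1/2}$. Moreover, for some constant $A_0$, deterministic sets of prior mass at most $e^{-A_0Te_T^2}$ have expected posterior mass tending to zero.
\end{proposition}

\begin{proof}
By (i) and Lemma~\ref{low}(a), there is $A_0$ such that $\int e^\ell d\Pi\ge e^{-(A_0-1)Te_T^2}$ with high probability. Since $\E e^\ell=1$, the last assertion follows. We may thus restrict attention to the sieve in (ii) with $A=A_0$.

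Lemma~\ref{env} and a union bound show that, with high probability, $\ell\le CTe_T^2$ throughout this sieve. As in \citet{WH}, we then use $e^\ell\le e^{CTe_T^2/2}e^{\ell/2}$. We have $\E e^{\ell/2}=e^{-Tr_T^2}$ and $\E e^{\ell/2+H/2}=1$, so
\[
\E\int\one\{r_T\vee\bar h_T>Me_T\}\,e^{\ell/2}\,d\Pi\le2e^{-M^2Te_T^2/2}.
\]
A large fixed $M$ gives the result for $r_T$ and $\bar h_T$. Finally, Lemma~\ref{sep} gives $c_*S\le Tr_T^2+1+\log T$.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

We use standard properties of B-splines with equally spaced knots \citep{dB}. They are nonnegative and sum to one. A function satisfying (A.3) is within $CK^{-\iota}$ of their span in supremum norm. The $k$th coefficient of a spline $s$ is at most $C\sup_Q|s|$ in modulus, for any knot interval $Q$ in the support of $B_{K,k}$. Put $K=\lceil(T/\log T)^{1/(2\iota+1)}\rceil$, so that $K^{-\iota}\asymp\delta_T$ and $K\log T\asymp T\delta_T^2$.

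\subsubsection{Upper bound}

The event that all dimensions equal $K$ has prior mass at least $e^{-CK\log T}$. Approximate each coordinate of $\psi_0$ within $C\delta_T$, using the zero spline for a zero coordinate. By the coefficient bound, each coefficient of the approximant is within $o(1)$ of a value of that coordinate. By (B), these coefficients are nonnegative.

The vector $(M_1,\dots,M_{p+q})$ has a density bounded below on the simplex. By (B), with probability at least $c$ each $M_i$ exceeds the supremum of its true lag coefficient by $\rho/(2d)$. Given this event, each spline coefficient independently falls within $\delta_T$ of its target with probability at least $c\delta_T$. Hence (i) holds with $e_T=\delta_T$.

We have $\Pi_1(K_i>x)\le Ce^{-cx}$. Thus (ii) holds with the polynomially many partitions generated by knots with $\max_iK_i\le C_AT\delta_T^2$. Proposition~\ref{gen} gives the claims for $r_T$ and $\bar h_T$. It also lets us assume that $S\le CT\delta_T^2$ and $\max_iK_i\le CT\delta_T^2$.

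For each coordinate, subdivide its knot intervals into intervals of length between $c/(T\delta_T^2)$ and $1/K$. Applying \eqref{poly} on each and summing gives $d_2^2\le C(S/T+\delta_T^2)\le C\delta_T^2$. The same inequality gives $\|\psi-\psi_0\|_\infty^2\wedge1\le C(T\delta_T^4+\delta_T^2)$. This tends to zero when $\iota>1/2$, so the truncation is then inactive. This proves (a).

\subsubsection{Lower bound in integrated loss}

Fix a large constant $A$. Choose $k$ with $AK\le2^k<2AK$, and put $h=2^{-k-1}$. If $\iota$ is not an integer, let
\[f(x)=\sum_{l\ge1}2^{-l\iota}\cos(2^{l+1}\pi x),\]
a Weierstrass function of H\"older exponent $\iota$. If $\iota$ is an integer, keep only the term $l=k$. Obtain $\psi_0$ from the constant $\vartheta$ by adding $\varepsilon f$ to its intercept, where $\varepsilon>0$ is small and fixed.

Let $\nabla_h^m$ denote the $m$th forward difference with step $h$. Smoothness gives $\|\nabla^m_hf\|_\infty\le Ch^\iota$. Parseval's identity, at frequency $2^k$, gives $\int_0^1(\nabla_h^mf)^2\ge ch^{2\iota}$. On the other hand, $\nabla^m_h\mu$ is defined and vanishes outside a subset of $(0,1]$ of measure at most $mK_1h$. Off that subset,
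\[|\varepsilon\nabla_h^mf(x)|^2\le C\sum_{i=0}^m|(\mu-\mu_0)(x+ih)|^2\wedge1.\]
Integrating, we find $c_1,c_2\in(0,1)$, independent of $A$, such that the set $\mathcal U=\{d_2\le c_2h^\iota\}$ is contained in $\{K_1>c_1/h\}$.

Fix $K_1$, and let $\alpha,\alpha'$ be the intercept coefficient vectors of two elements of $\mathcal U$. The coefficient bound and the argument for \eqref{poly}, with integrals in place of sums, give $\sum_i|\alpha_i-\alpha_i'|^2\wedge1\le CK_1\delta_T^2$. So at least half of the $\alpha_i$ lie within $C\delta_T$ of $\alpha_i'$. Since the half-normal density is bounded,
\[
\Pi_1(\mathcal U)\le\sup_{K_1>c_1AK}2^{K_1}(C\delta_T)^{K_1/2}\le e^{-cAT\delta_T^2}.
\]
For large $A$, Proposition~\ref{gen} shows that $\mathcal U$ has vanishing posterior mass. As $h^\iota\asymp\delta_T$, this proves (b).

\subsubsection{Lower bound in supremum norm}

Let $\phi\in C^\infty(\mathbb R)$ be positive on $(0,1)$ and zero elsewhere. Put $h=\kappa T^{-1/(2\iota+2)}$, and obtain $\psi_0$ by adding $\varepsilon h^\iota\phi(x/h)$ to the intercept of $\vartheta$. The event $\{\|\psi-\vartheta\|_\infty\le1/T,\ v\in[0,\log T]^q\}$ has prior mass at least $T^{-C}$. Lemma~\ref{low}(a), with $I=(0,h]$ and $\zeta=h^\iota$, gives with high probability
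\[\int e^\ell d\Pi_1\ge\exp(-CTh^{2\iota+1})=\exp(-C\kappa^{2\iota+2}/h).\]
Since $\Pi_1(K_1>1/h)\le Ce^{-c/h}$, for small $\kappa$ the posterior concentrates on $K_1\le1/h$. Then $\mu$ is a polynomial on $(0,h)$. As $\phi$ is not a polynomial on $(0,1)$, we get $\|\mu-\mu_0\|_\infty\ge ch^\iota$. This proves (c). \qed

\subsection{Proof of Theorem~\ref{T2}}

Let $\nu\le2T/z_T=o(T)$ be the number of dyadic intervals of level at most $\bar l$. If $2^j=\kappa T\epsilon_T^2$, the scales in \eqref{back} satisfy
\begin{equation}\label{scale}
\sigma_{jl}=2^{-l\iota}\kappa^{(\iota+1/2)l/j}.
\end{equation}

\subsubsection{Contraction in integrated loss}

Choose $j$ with $\kappa\in[\kappa_0,2\kappa_0)$, where $\kappa_0$ is a large constant. Add $3\epsilon_T$ to each coordinate of $\psi_0$, and let $P_l$ be the piecewise Taylor approximation of the result at level $l$. The Bernstein coefficients of $P_l-P_{l-1}$ are at most $C2^{-l\iota}$ in modulus. By \eqref{scale}, this is at most $\sigma_{jl}$ for $l>j/2$. Also, $P_j$ has error at most $\epsilon_T$.

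Give the first term of \eqref{back} the target $P_{\lfloor j/2\rfloor}$, and give the term of level $l>j/2$ the target $P_l-P_{l-1}$. Require every coefficient of level $l$ to lie within $2^{l-j}\epsilon_T$ of its target. Then $\psi_0\le g\le\psi_0+6\epsilon_T$ coordinatewise, so $g$ takes values in $\sP_T$. Before conditioning, each requirement has probability at least $T^{-C}$ at the first level, and at least $c2^{-(j-l)(1+\iota)}$ at the others. Including the choice of $j$, minus the logarithm of the total probability is at most
\[
C2^j+C2^{j/2}\log T+C\sum_{l\le j}2^l(1+j-l)\le CT\epsilon_T^2 .
\]
With probability at least $1/2$ no interval is active. Thus (i) holds with $e_T=\epsilon_T$.

The same computation shows that conditioning multiplies probabilities by at most $e^{CT\epsilon_T^2}$. Before conditioning, $2^j>x$ has probability at most $Ce^{-x}$. The probability of at least $k$ active intervals is at most $T^{-9k}$, and there are at most $T^k$ sets of $k$ or fewer intervals. Taking $x$ and $k\log T$ to be large multiples of $T\epsilon_T^2$ proves (ii).

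Proposition~\ref{gen} gives the claims for $r_T$ and $\bar h_T$. Every draw is polynomial on the intervals of level $\bar l$, so \eqref{poly} gives the rate $\epsilon_T$ in $d_2$. It remains to prove the supremum norm rate, which also removes the truncation from $d_2$.

By Proposition~\ref{gen}, the posterior concentrates on $\mathcal G=\{j\le j_*\}$, for a deterministic $j_*$ with $2^{j_*}\asymp T\epsilon_T^2$. Choose $l_*$ with $2^{l_*}\asymp(T/\log T)^{1/(2\iota+1)}$, and call the intervals of level $l_*$ \emph{windows}. A window $J$ satisfies $|J|\delta_T^2\asymp\log T$ and contains at most $C\log T$ intervals of level $j_*$. Since $j_*/2<l_*$, \eqref{scale} shows that on $\mathcal G$
\begin{equation}\label{smooth}
g\text{ is within }C\delta_T\text{ of a polynomial on each window.}
\end{equation}
We work on $\Omega_T$ and on the event of Lemma~\ref{low}(b). In that lemma, subintervals of windows are partitioned by the grid of level $j_*$.

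\subsubsection{Effect of a local change}

Suppose that $\psi,\psi'$ take values in $\sP_T$ and agree outside $Q=\{s+1,\dots,s+n\}$. Put $\zeta=\|\psi-\psi'\|_\infty$. We claim that
\begin{equation}\label{local}
\big|\ell(\psi)-\ell(\psi')-\tilde\ell_Q(\psi)+\tilde\ell_Q(\psi')\big|\le\zeta(\log T)^C .
\end{equation}
Let a dot denote the derivative along the segment from $\psi'$ to $\psi$. Let $\tilde\lambda_t$ be the intensity restarted from the true intensities at time $s$, and let $R$ stand for a fixed power of $\log T$. Use \eqref{rec} with $\gamma_T=(1-1/\log T)^{1/\bar p}$.

Both intensities lie in $[1/\log T,R]$, and their derivatives are bounded by $R\zeta$. We have $\dot\lambda_t=0$ before $Q$, and $|\dot\lambda_t|\le R\zeta\gamma_T^{t-s-n}$ after $Q$. On $Q$, the difference $\lambda_t-\tilde\lambda_t$ solves the homogeneous recursion. Differentiating that recursion gives
\[
|\lambda_t-\tilde\lambda_t|\le R\gamma_T^{t-s},\qquad|\dot\lambda_t-\dot{\tilde\lambda}_t|\le R\zeta(t-s)\gamma_T^{t-s}.
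\]
Insert these bounds into $\dot\ell=\sum_t(X_t/\lambda_t-1)\dot\lambda_t$ and into its analogue for $\tilde\ell_Q$. Summing over $t$ and integrating along the segment proves \eqref{local}.

\subsubsection{Inserting a patch}

We compare each configuration with a repaired one, in the spirit of \citet[Section 4]{HRS}. Let $J$ be a window and $\mathcal A$ a set of $k$ dyadic subintervals of $J$, possibly including $J$. Let $\mathcal D(J,\mathcal A)$ be the partition of $J$ generated by $\mathcal A$ and the grid of level $j_*$. It has at most $C\log T+2k$ cells. By Lemma~\ref{env},
\[
\E\sum_{J,\mathcal A}T^{-|\mathcal A|}e^{W(\mathcal D(J,\mathcal A))/8}\le T^C\sum_{k\ge0}(\nu e^C/T)^k\le 2T^{C}.
\]
Let $k_J$ be the number of active subintervals of $J$. By Markov's inequality, with high probability,
\begin{equation}\label{win}
\tilde\ell_J(\psi)+c_*S_J\le(8k_J+C)\log T\qquad\text{for all windows $J$, throughout }\mathcal G .
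\end{equation}

Fix $J$. Condition on all prior variables except those attached to subintervals of $J$, and suppose that $j\le j_*$. The remaining variables have a prior law $\Pi_J$ that does not depend on the conditioning. Let $\mathcal R$ be the event that $J$ is its own only active subinterval and $\sup_J|P_J-\psi_0|\le C\delta_T$. The Taylor polynomial of $\psi_0$, shifted upwards by a multiple of $\delta_T$, is the centre of an admissible ball of radius $c\delta_T$. The body on which $P_J$ is uniform has volume at most $(C\log T)^{dm}$ in Bernstein coordinates. Thus $\Pi_J(\mathcal R)\ge T^{-C}$. By Lemma~\ref{low}(b), $\tilde\ell_J\ge-C\log T$ on $\mathcal R$.

Let $\mathcal G'\subset\mathcal G$. Suppose that the error in \eqref{local} is at most $E_T$ whenever $\psi\in\mathcal G'$ and $\psi'$ is its repair on a window by an element of $\mathcal R$. Then \eqref{win} gives
\[\ell(\psi)+c_*S_J(\psi)\le\ell(\psi')+(8k_J+C)\log T+E_T.\]
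The normalizing constant of the conditional posterior is at least $\Pi_J(\mathcal R)\inf_{\mathcal R}e^{\ell}$. The conditional posterior mean of $\one_{\mathcal G'}T^{k_J/2}e^{c_*S_J}$ is therefore at most
\[
T^Ce^{E_T}\sum_{k\ge0}\big(\nu T^{-10}T^{17/2}\big)^k\le2T^Ce^{E_T}.
\]
By Markov's inequality and a union bound, outside a subset of $\mathcal G'$ of posterior mass $1/T$,
\[
k_J\log T+S_J\le C(\log T+E_T)\qquad\text{for all windows }J .
\]

We use this twice. First take $\mathcal G'=\mathcal G$ and $E_T=(\log T)^C$. Then \eqref{poly} at level $\bar l$ shows that the posterior concentrates on $\|\psi-\psi_0\|_\infty\le z_T^{-1/3}$. Next let $\mathcal G'$ be the part of $\mathcal G$ where this bound holds. There \eqref{local} allows $E_T=1$. Thus, for a fixed integer $k_0$, the posterior concentrates on the part of $\mathcal G$ where
\begin{equation}\label{good}
\|\psi-\psi_0\|_\infty\le z_T^{-1/3},\qquad \max_Jk_J\le k_0,\qquad\max_JS_J\le C\log T .
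\end{equation}

\subsubsection{Removing short patches}

The bounds \eqref{good} still allow a large error on a very short patch. To exclude this, let $\psi^Q$ be obtained from $\psi$ by deactivating $Q$ and all its subintervals. Call an active $Q$ \emph{redundant} if
\[
\|\psi-\psi^Q\|_\infty\le2z_T^{-1/3}\qquad\text{and}\qquad\tilde\ell_Q(\psi^Q)\ge-\log T .
\]
In that case \eqref{local} gives $e^{\ell(\psi)-\ell(\psi^Q)}\le3Te^{\tilde\ell_Q(\psi)}$.

Condition on all prior variables except those attached to subintervals of $Q$, and let $\Pi_Q$ be the law of the latter. This fixes $\psi^Q$, and $\Pi_Q(\psi=\psi^Q)\ge1/2$. So the conditional posterior probability that $Q$ is redundant is at most $6TU_Q$, where
\[
U_Q=\int\one\{Q\text{ active}\}\,e^{\tilde\ell_Q(\psi)}\,d\Pi_Q .
\]
When $Q$ is active, the restriction of $\psi$ to $Q$ does not depend on the conditioning variables. Hence neither does $U_Q$, and $\E U_Q=T^{-10}$. Summing over $Q$ shows that the posterior concentrates on configurations with no redundant interval.

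Take such a configuration in $\mathcal G$ satisfying \eqref{good}, and fix a window $J$. Fix an integer $N_0$ with $2^{N_0}>k_0$. Let $N\ge N_0$ be a constant integer to be chosen; the constants $C$ below do not depend on $N$. Since $k_J\le k_0$, there is $l\in\{l_*,l_*+N,\dots,l_*+k_0N\}$ such that no active subinterval of $J$ has level in $(l,l+N]$. Let $\psi^{[l]}$ be obtained by deactivating all intervals of level greater than $l$.

Let $Q'\subset J$ have level $l$. On $Q'$, the function $\psi^{[l]}$ is either one polynomial or $g$. By \eqref{smooth}, $\psi^{[l]}-\psi_0$ is within $C\delta_T$ of a polynomial there. One of the $2^{N_0}$ subintervals $Q''\subset Q'$ of level $l+N_0$ contains no active interval, and $\psi=\psi^{[l]}$ on it. Apply \eqref{poly} on $Q''$, using $|Q''|\ge c2^{l_*-l}\delta_T^{-2}\log T$. A polynomial's supremum on $Q'$ is at most a constant times its supremum on $Q''$. Since $Q'$ was arbitrary,
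\begin{equation}\label{coarse}
\sup_J|\psi^{[l]}-\psi_0|\le\zeta:=C2^{(l-l_*)/2}\delta_T .
\end{equation}

Suppose that $J$ has an active subinterval of level greater than $l$, and let $Q$ be a maximal one. Its level exceeds $l+N$, and $\psi^Q=\psi^{[l]}$ on $Q$. Hence $|Q|\zeta^2\le C2^{-N}\log T$, and Lemma~\ref{low}(b) gives
\[\tilde\ell_Q(\psi^Q)\ge-C2^{-N/2}\log T\ge-\log T\]
once $N$ is large. By \eqref{good} and \eqref{coarse}, also $\|\psi-\psi^Q\|_\infty\le2z_T^{-1/3}$. So $Q$ is redundant, a contradiction.

Therefore $\psi=\psi^{[l]}$ on $J$. Since $J$ was arbitrary, \eqref{coarse} gives $\|\psi-\psi_0\|_\infty\le C2^{k_0N/2}\delta_T$. \qed

\subsection{Proof of Theorem~\ref{T3}}

Take all initial values to be zero, and let $\psi_0$ and $\psi$ both satisfy (A). By \eqref{rec}, \eqref{ident} and Lemma~\ref{mom}, $\|D_t\|_{2,0}\le C\sum_{k\le t}\gamma^{t-k}|\Delta_k|$. The Kullback--Leibler divergence therefore satisfies
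\[
KL(\psi_0,\psi)\le\sum_t\E(D_t^2/\lambda_t)\le C\sum_t|\Delta_t|^2 .
\]
For $\omega\in\{0,1\}^K$, let $\psi_\omega$ be obtained by adding $\varepsilon K^{-\iota}\sum_{k=1}^K\omega_k\phi(Kx-k+1)$ to one fixed coordinate of $\vartheta$. Here $\phi$ is the bump function used above. For small $\varepsilon$, these functions satisfy (A) and (B).

For $d_2$, take $K=\lceil T\epsilon_T^2\rceil$. The Varshamov--Gilbert bound gives at least $2^{K/8}$ vectors $\omega$, including zero, at mutual Hamming distance at least $K/8$. The corresponding functions are $c\varepsilon\epsilon_T$-separated, and their divergences are at most $C\varepsilon^2K$.

For the supremum norm, take $K=\lceil(T/\log T)^{1/(2\iota+1)}\rceil$, and use zero and the unit vectors. The corresponding functions are $c\varepsilon\delta_T$-separated, and their divergences are at most $C\varepsilon^2\log K$.

In both cases, for small $\varepsilon$, the divergences are at most $1/16$ of the logarithm of the number of hypotheses, and this number tends to infinity. By Theorem 2.5 of \citet{Tsy}, every estimator then errs by at least half the separation with probability at least $1/2$ under one of the hypotheses. \qed

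\begin{thebibliography}{99}\small

\bibitem[Arbel et al.(2013)]{AGR} Arbel, J., Gayraud, G. and Rousseau, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. \emph{Scand. J. Statist.} 40, 549--570.

\bibitem[Bardet et al.(2020)]{BDW} Bardet, J.-M., Doukhan, P. and Wintenberger, O. (2020). Contrast estimation of general locally stationary processes using coupling. arXiv:2005.07397.

\bibitem[Berkes et al.(2003)]{BHK} Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. \emph{Bernoulli} 9, 201--227.

\bibitem[de Boor(2001)]{dB} de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.

\bibitem[Ferland et al.(2006)]{FLO} Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. \emph{J. Time Ser. Anal.} 27, 923--942.

\bibitem[Fokianos et al.(2009)]{FRT} Fokianos, K., Rahbek, A. and Tj{\o}stheim, D. (2009). Poisson autoregression. \emph{J. Amer. Statist. Assoc.} 104, 1430--1439.

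\bibitem[Gao and Zhou(2016)]{GZ} Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. \emph{Ann. Statist.} 44, 318--345.

\bibitem[Gilbarg and Trudinger(2001)]{GT} Gilbarg, D. and Trudinger, N. S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.

\bibitem[Gin\'e and Nickl(2011)]{GN} Gin\'e, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. \emph{Ann. Statist.} 39, 2883--2911.

\bibitem[Hoffmann et al.(2015)]{HRS} Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. \emph{Ann. Statist.} 43, 2259--2295.

\bibitem[Huang(2004)]{Huang} Huang, T.-M. (2004). Convergence rates for posterior distributions and adaptive estimation. \emph{Ann. Statist.} 32, 1556--1593.

\bibitem[Ibragimov and Has'minskii(1981)]{IH} Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

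\bibitem[Karmakar et al.(2020)]{KRW} Karmakar, S., Richter, S. and Wu, W. B. (2020). Simultaneous inference for time-varying models. arXiv:2011.13157.

\bibitem[Karmakar and Roy(2020)]{KR} Karmakar, S. and Roy, A. (2020). Bayesian modelling of time-varying conditional heteroscedasticity. arXiv:2009.06007.

\bibitem[Kristensen and Lee(2019)]{KL} Kristensen, D. and Lee, Y. J. (2019). Local polynomial estimation of time-varying parameters in nonlinear models. arXiv:1904.05209.

\bibitem[Naulet(2018)]{Naulet} Naulet, Z. (2018). Adaptive Bayesian density estimation in sup-norm. arXiv:1805.05816.

\bibitem[Richter and Dahlhaus(2017)]{RD} Richter, S. and Dahlhaus, R. (2017). Cross validation for locally stationary processes. arXiv:1705.10046.

\bibitem[Ro\v{c}kov\'a and Rousseau(2021)]{RR} Ro\v{c}kov\'a, V. and Rousseau, J. (2021). Ideal Bayesian spatial adaptation. arXiv:2105.12793.

\bibitem[Rousseau and Szab\'o(2016)]{RS} Rousseau, J. and Szab\'o, B. (2016). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. arXiv:1609.05067.

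\bibitem[Roy and Karmakar(2021)]{RK} Roy, A. and Karmakar, S. (2021). Time-varying auto-regressive models for count time-series. \emph{Electron. J. Statist.} 15, 2905--2938. arXiv:2009.07634.

\bibitem[Schmidt-Hieber(2013)]{SH} Schmidt-Hieber, J. (2013). On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$. arXiv:1303.3118.

\bibitem[Shen and Ghosal(2015)]{SG} Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. \emph{Scand. J. Statist.} 42, 1194--1213.

\bibitem[Tang et al.(2023)]{TKLM} Tang, Y., Kirch, C., Lee, J. E. and Meyer, R. (2023). Bayesian nonparametric spectral analysis of locally stationary processes. arXiv:2303.11561.

\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Walker and Hjort(2001)]{WH} Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. \emph{J. R. Stat. Soc. Ser. B} 63, 811--821.

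\end{thebibliography}
\end{document}
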